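\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}

\begin{document}

\title{An elementary proof of the criterion for two quadratic surfaces to be disjoint}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the theorem by which Nguyen, Sheu and Xia decide whether two quadratic surfaces intersect. The proof uses the connectedness of $\R^n$ and the signs of quadratic polynomials on a line, and it quotes no result from the literature.

\medskip
\noindent{\bf Keywords:} Intersection of quadrics, Separation of quadrics, Attainability, Connectedness, S-procedure.
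\end{abstract}

\section{Introduction}

Before computing the intersection of two quadratic surfaces ({\it quadrics}), one would like to know whether it is empty. P\'olik and Terlaky \cite[2007]{PT} asked for a way to decide this without computing the intersection. An answer in every dimension was given by Nguyen, Sheu and Xia \cite[2020]{NSX}. The purpose of this paper is to simplify the proof of their main theorem.

Let $f_1(x)=x^TA_1x+2a^Tx+a_0$ and $f_2(x)=x^TA_2x+2b^Tx+b_0$ be real quadratic functions on $\R^n$, with $A_1,A_2$ symmetric. The set to be tested is
$$\mathcal{P}=\{x\in\R^n: f_1(x)=f_2(x)=0\},$$
and the test in \cite{NSX} starts from the least squares problem
$${\rm (Po4)}\hspace{1.5cm} v({\rm Po4})=\inf_{x\in\R^n}\ f_1(x)^2+f_2(x)^2 .$$
A positive value shows that $\mathcal P=\emptyset$. The value zero is inconclusive.

\begin{example}[cf.\ \cite{NSX}]\label{ex1}
Take $f_1=x_1$ and $f_2=x_1x_2-1$, a hyperbola and one of its asymptotes. They do not meet, although both functions tend to $0$ along the points $(1/k,k)$.
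\end{example}

The main theorem of \cite{NSX} (Theorem 9 there, Theorem \ref{main} below) settles this case. Suppose that $v({\rm Po4})=0$ and that each $f_i$ takes both signs. Then $\mathcal P$ is empty exactly when one quadric separates the other, or when one of the problems
\begin{equation}\label{Q}
{\rm (QP1QC)}\hspace{1cm}\inf\{\sigma f_i(x):\ \tau f_j(x)\le0\},\qquad \{i,j\}=\{1,2\},\quad \sigma,\tau\in\{1,-1\},
\end{equation}
has the unattained optimal value $0$. The earlier approaches that we know of go through the convex geometry of the joint range of $(f_1,f_2)$.

\begin{itemize}
\item The proof in \cite[2020]{NSX} first shows that the joint range is convex if the quadrics are disjoint and neither separates the other. This step uses the description of non-convex joint ranges by Nguyen, Chu and Sheu \cite[2022]{NCS}, the canonical forms of separated quadrics by Nguyen and Sheu \cite[2020]{NS20}, and the S-lemma with equality of Xia, Wang and Sheu \cite[2016]{XWS} in the form of \cite[2019]{NS19}. It also distinguishes cases by rank. A separating hyperplane and the S-lemma of Yakubovich \cite[1971]{Y} then complete the proof.
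\item Wang, Sheu and Nguyen \cite[2026]{WSN} characterize $\mathcal P=\emptyset$ by a nonhomogeneous Calabi theorem. They work with the convex hull of the joint range, and their Proposition 1 can replace the convexity step above. Its proof uses the Fenchel--Eggleston theorem and the invariance of separation under linear combinations \cite[Proposition 2]{NCS}. The latter rests in turn on the mutual separation result of \cite{NS20}.
\end{itemize}

Our proof uses none of these results and does not involve the joint range. It has two steps.

\begin{itemize}
\item If the quadrics are disjoint and neither separates the other, then, after a choice of signs, the set where $f_1\le0$ and $f_2\le0$ is both open and closed. It is therefore empty, and one of the problems \eqref{Q} has a nonnegative value (Lemma \ref{conn}).
\item An inequality with an explicit multiplier, proved on a single line, shows that this value cannot be positive when $v({\rm Po4})=0$ (Lemma \ref{line}).
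\end{itemize}

The two lemmas are proved in Section \ref{s2} and the main theorem in Section \ref{s4}. Section \ref{s3} is not needed for that proof. It treats the other ingredient of the test in \cite{NSX}, the S-procedure that computes $v({\rm Po4})$, again from first principles.

\medskip
\noindent{\bf Notations}

A quadratic function is a real polynomial of degree at most two. We abbreviate $\{x\in\R^n:f(x)\le0\}$ to $\{f\le0\}$, and likewise for the other relations. A function satisfies the {\it two-side Slater condition} if it takes both positive and negative values. We write $A\succeq0$ when $A$ is positive semidefinite, and $\|\cdot\|$ for the Euclidean norm. The joint range $\mathbf R(f_1,f_2)\subset\R^2$ is the image of the map $\Phi(x)=(f_1(x),f_2(x))^T$.

\section{Preliminary results}\label{s2}

This section contains everything that the proof of the main theorem uses.

\begin{definition}[\cite{NS19,NS20}]\label{sep}
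The set $\{f=0\}$ {\it separates} $\{g=0\}$ if $\{g=0\}$ is the union of two non-empty sets $L^-,L^+$ such that $f(x^-)f(x^+)<0$ whenever $x^-\in L^-$ and $x^+\in L^+$.
\end{definition}

Equivalently, {\it $f$ has no zero on $\{g=0\}$ and takes both signs there.} The definition clearly implies this, and for the converse we take $L^\pm=\{g=0\}\cap\{\pm f>0\}$.

\begin{lemma}\label{conn}
Let $f,g:\R^n\to\R$ be continuous, with $f$ positive somewhere. If $f>0$ on $\{g=0\}$ and $g>0$ on $\{f=0\}$, then $f>0$ on $\{g\le0\}$.
\end{lemma}

\begin{proof}
By hypothesis, the closed set $\{f\le0\}\cap\{g\le0\}$ equals the open set $\{f<0\}\cap\{g<0\}$. It is not all of $\R^n$, and $\R^n$ is connected, so it is empty.
\end{proof}

\begin{lemma}\label{line}
Let $p,g$ be quadratic functions with $p>0$ on $\{g\le0\}$. Let $g(y)<0$ and put $\lambda=-p(y)/g(y)$. Then $p+\lambda g\ge0$ on $\{g>0\}$.
\end{lemma}

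\begin{proof}
The function $q=p+\lambda g$ vanishes at $y$ and is positive on $\{g=0\}$. Suppose that $g(x)>0>q(x)$ for some $x$. Restrict $p,g,q$ to the line $x+t(y-x)$ and regard them as polynomials in $t$.

Since $g(0)>0>g(1)$, there is a root $r\in(0,1)$ of $g$, and
$$q(0)<0,\qquad q(r)>0,\qquad q(1)=0 .$$
Hence the coefficient of $t^2$ in $q$ is negative, and $q\le0$ outside $(0,1)$. It follows that $g$ has no root outside $(0,1)$. Thus $g(t)>0$ for all $t\le0$ and $g(t)<0$ for all $t\ge1$, which forces $g$ to have degree one. The coefficient of $t^2$ in $p=q-\lambda g$ is then negative as well. For large $t$ we get $p(t)<0$ and $g(t)<0$, contrary to the hypothesis.
\end{proof}

\begin{remark}
Lemma \ref{line} is a weak substitute for the S-lemma \cite[1971]{Y}. Restricting to the span of two points, and reading a multiplier off the ratios $-p/g$, are classical devices in this subject; see Dines \cite[1941]{D} and the survey \cite[2007]{PT}. A statement related to Lemma \ref{conn}, for quadratic functions and non-strict inequalities, was derived by Nguyen and Sheu \cite[Theorem 3.1, 2020]{NSarr} from the S-lemma with equality.
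\end{remark}

\section{Computing $v({\rm Po4})$}\label{s3}

The S-procedure of \cite{NSX} depends on the convexity of $\mathbf R(f_1,f_2)$ for linearly independent $A_1,A_2$, which is due to Flores-Baz\'an and Opazo \cite[2016]{FO}. As observed in \cite[2022]{NCS}, that convexity follows from the next lemma of Nguyen and Sheu \cite[2020]{NS20}. We show that this lemma also has a short proof by connectedness.

\subsection{Separated quadrics}

\begin{lemma}\label{aff}
Let $f,g$ be quadratic functions such that $\{f=0\}$ separates $\{g=0\}$. Then $f-\lambda g$ is affine for some $\lambda\in\R$.
\end{lemma}

\begin{proof}
Take $x^\pm\in\{g=0\}$ with $f(x^-)<0<f(x^+)$, and choose affine coordinates $(s,u)\in\R\times\R^{n-1}$ in which $x^\pm=(\pm1,0)$. The function $f$ has a zero between $x^-$ and $x^+$, so $g$ does not vanish identically on the $s$-axis. After scaling $g$, we have $g(s,0)=s^2-1$, and hence $g=s^2+2s\,c^Tu+g(0,u)$ for some vector $c$. Take $s+c^Tu$ as the new coordinate $s$; the points $x^\pm$ keep their coordinates. If $\lambda$ is the coefficient of $s^2$ in $f$, then
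$$g=s^2-d(u),\qquad f-\lambda g=s\,\ell(u)+k(u),$$
where $\ell$ is affine, $d$ and $k$ are quadratic, and $d(0)=1$. Whenever $d(u)\ge0$, the points $(\pm\sqrt{d(u)},u)$ lie in $\{g=0\}$, and therefore
\begin{equation}\label{res}
k(u)^2-d(u)\ell(u)^2=f\big(\sqrt{d(u)},u\big)\,f\big(-\sqrt{d(u)},u\big)\ne0 .
\end{equation}

Consider the open set $U=\{u: k(u)^2<d(u)\ell(u)^2\}$. It contains $0$ by \eqref{res}, and $d>0$ on $U$. At a boundary point of $U$ we would have $d\ge0$ and $k^2=d\ell^2$, which \eqref{res} excludes. So $U=\R^{n-1}$. In particular, the affine function $\ell$ has no zero and is constant. The inequality $k^2<d\ell^2$ then shows that $k$ grows at most linearly, so $k$ is affine. Hence $f-\lambda g$ is affine.
\end{proof}

\subsection{The S-procedure and the optimal value of (Po4)}

\begin{theorem}[{\cite[Theorems 7 and 8]{NSX}}]\label{sproc}
Let $A_1,A_2$ be linearly independent. For each $\gamma\in\R$, the following are equivalent.
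\begin{itemize}
\item[$\rm(G_1)$] $\|\Phi(x)\|^2\ge\gamma$ for all $x\in\R^n$.
\item[$\rm(G_2)$] There is $\mu=(\alpha,\beta)^T$ such that $\|z\|^2-\gamma+\mu^T(\Phi(x)-z)\ge0$ for all $(x,z)\in\R^n\times\R^2$.
\end{itemize}
Consequently, $v({\rm Po4})$ is the largest $\gamma$ for which some $\mu=(\alpha,\beta)^T$ satisfies
\begin{equation}\label{lmi}
\begin{pmatrix}
I_2&0&-\mu/2\\
0&\alpha A_1+\beta A_2&\alpha a+\beta b\\
-\mu^T/2&(\alpha a+\beta b)^T&\alpha a_0+\beta b_0-\gamma
\end{pmatrix}\succeq0 .
\end{equation}
\end{theorem}

\begin{proof}
We first check that $\mathbf R(f_1,f_2)$ is convex. Suppose that a point $w\notin\mathbf R(f_1,f_2)$ lies on the segment from $\Phi(x^-)$ to $\Phi(x^+)$. Let $e=\Phi(x^+)-\Phi(x^-)$, let $e'\neq0$ be orthogonal to $e$, and put $f=e^T(\Phi-w)$ and $g=(e')^T(\Phi-w)$. These functions have no common zero, $g(x^\pm)=0$, and $f(x^-)<0<f(x^+)$. By Lemma \ref{aff}, $(e-\lambda e')^T\Phi$ is affine for some $\lambda$. Since $e-\lambda e'\neq0$, this contradicts the independence of $A_1,A_2$.

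Let $\bar z$ be the point nearest to the origin in the closure of $\mathbf R(f_1,f_2)$. Then $\|\bar z\|^2=v({\rm Po4})$, and convexity gives $\bar z^T(\Phi(x)-\bar z)\ge0$ for all $x$. If $\rm(G_1)$ holds, then $\gamma\le\|\bar z\|^2$, and the choice $\mu=2\bar z$ yields
$$\|z\|^2-\gamma+\mu^T(\Phi(x)-z)=\|z-\bar z\|^2+2\bar z^T(\Phi(x)-\bar z)+(\|\bar z\|^2-\gamma)\ge0 .$$
Conversely, $\rm(G_2)$ gives $\rm(G_1)$ on setting $z=\Phi(x)$. Finally, the function in $\rm(G_2)$ is the quadratic form of the matrix in \eqref{lmi} evaluated at $(z,x,1)$. By homogeneity and continuity, it is nonnegative everywhere exactly when \eqref{lmi} holds.
\end{proof}

For linearly dependent $A_1,A_2$, a direct elimination reduces (Po4) to a quadratic program with one equality constraint \cite[Section 3.2]{NSX}. We have nothing to add to that reduction.

\section{Deciding whether $\mathcal P$ is empty}\label{s4}

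If some $f_i$ does not change sign, its zero set is empty or an affine subspace, and the question concerns a single quadratic function on that subspace. As in \cite{NSX}, we therefore assume the two-side Slater condition.

\begin{theorem}[{\cite[Theorem 9]{NSX}}]\label{main}
Let $f_1,f_2$ satisfy the two-side Slater condition, and let $v({\rm Po4})=0$. Then $\mathcal P=\emptyset$ if and only if one of the following holds.
\begin{itemize}
\item[\rm(a)] One of the sets $\{f_1=0\}$, $\{f_2=0\}$ separates the other.
\item[\rm(b)] At least one of the problems \eqref{Q} has optimal value $0$, and none of those with optimal value $0$ attains it.
\end{itemize}
\end{theorem}

\begin{proof}
$(\Rightarrow)$ Suppose that $\mathcal P=\emptyset$ and that (a) fails. Then each of $f_1,f_2$ has a constant nonzero sign on the zero set of the other. Replacing $f_i$ by $-f_i$ changes neither its zero set nor the statement of the theorem, so we may assume that
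\begin{equation}\label{signs}
f_1>0\ \text{ on }\{f_2=0\},\qquad f_2>0\ \text{ on }\{f_1=0\}.
\end{equation}
By Lemma \ref{conn}, $f_1>0$ on the non-empty set $\{f_2\le0\}$. Hence
$$m=\inf\{f_1(x):f_2(x)\le0\}\in[0,\infty).$$

Suppose that $m>0$. Since $v({\rm Po4})=0$, there are points $x^k$ with $f_1(x^k)\to0$ and $f_2(x^k)\to0$. For large $k$ we have $f_1(x^k)<m$, and so $f_2(x^k)>0$. Apply Lemma \ref{line} to $p=f_1-m/2$, $g=f_2$ and any $y$ with $f_2(y)<0$. It gives a number $\lambda$, independent of $k$, such that
$$f_1(x^k)+\lambda f_2(x^k)\ge m/2\quad\text{for all large }k .$$
This is impossible, because the left side tends to $0$. Therefore $m=0$.

Now suppose that any one of the problems \eqref{Q} has optimal value $0$ and attains it at $\hat x$. Then $f_i(\hat x)=0$, so $\mathcal P=\emptyset$ gives $\tau f_j(\hat x)<0$. Thus $\hat x$ is an unconstrained local minimizer of $\sigma f_i$. A local minimizer of a quadratic function is global, as one sees on each line through it. So $\sigma f_i\ge0$ on $\R^n$, contrary to the two-side Slater condition. This proves (b).

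$(\Leftarrow)$ In case (a), the quadrics are disjoint by Definition \ref{sep}. In case (b), a point of $\mathcal P$ would be feasible for every problem \eqref{Q} with objective value $0$, so it would attain the optimal value $0$ that (b) declares unattained.
\end{proof}

\begin{remark}
The last two paragraphs of the proof follow \cite{NSX}; the simplification is in the proof that $m=0$. Since \eqref{signs} is symmetric, the same argument gives $\inf\{f_2(x):f_1(x)\le0\}=0$. Hence the theorem remains true if (b) is restricted to the four problems belonging to either fixed order $(i,j)$.
\end{remark}

The first paragraph of the proof does not use the value of (Po4). It therefore gives the following criterion, which is close to a result of Nguyen, Lin, Sheu and Xia for linearly independent $A_1,A_2$, quoted in \cite[Theorem 7]{WSN}.

\begin{corollary}\label{cor}
Let $f_1,f_2$ satisfy the two-side Slater condition. Then $\mathcal P=\emptyset$ if and only if {\rm(a)} holds, or one of the four problems $\inf\{\sigma f_1(x):\tau f_2(x)\le0\}$ has an optimal value that is either positive, or zero and unattained.
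\end{corollary}

\begin{proof}
The second alternative says that $\sigma f_1>0$ on $\{\tau f_2\le0\}$, so either alternative implies $\mathcal P=\emptyset$. Conversely, if $\mathcal P=\emptyset$ and (a) fails, choose signs as in \eqref{signs} and apply Lemma \ref{conn}.
\end{proof}

Both cases of Theorem \ref{main} occur. In Example \ref{ex1}, the function $f_1=x_1$ has opposite signs on the two branches of the hyperbola, so (a) holds. The next example, taken from \cite{NSX} up to a sign, illustrates (b).

\begin{example}
Let $f_1=x_1^2+x_1x_2-1$ and $f_2=1-x_1x_2$. Then $f_1+f_2=x_1^2$, and $x_1\neq0$ on both quadrics, so \eqref{signs} holds. By Lemma \ref{conn}, $f_1>0$ on $\{f_2\le0\}$. At the points $(1/k,k)$ we have $f_2=0$ and $f_1=1/k^2$. Thus $v({\rm Po4})=0$, and $\inf\{f_1(x):f_2(x)\le0\}=0$ is not attained.
\end{example}

\section{Conclusion and Discussion}

We have proved the criterion of Nguyen, Sheu and Xia under its original hypotheses, without convexity theorems for the joint range, canonical forms of quadrics, or separating hyperplanes. The proof also shows where the degree matters. Corollary \ref{cor} holds, with the same proof, for any two continuous functions on $\R^n$ that take both signs. Theorem \ref{main} uses the quadratic structure only on lines: in Lemma \ref{line}, and in passing from a local to a global minimum.

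The computational side of the test is unchanged. Separation can be checked by the matrix conditions in \cite[Lemmas 2.1 and 2.2]{NCS}, and the values and attainability of the problems \eqref{Q} by the results of Hsia, Lin and Sheu \cite[2014]{HLS}.

\end{document}
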